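# A Short Proof of Absolute Loss Bounds for Prediction using Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of Long's absolute loss bound for on-line learning of linear functions with $\ell_1$-bounded coefficients. The predictions are chosen so that the learner's signed gain equals the change in its total weight, and the bound then follows from one chain of inequalities. The proof needs no normalization, relative entropy, Hoeffding lemma or case analysis. It improves Long's constants, and the algorithm still takes $O(d)$ time per trial and uses only directional feedback.

## 1 Introduction

An on-line learner is shown points $x_1,\dots,x_m$ one at a time, and must commit to a guess $\hat y_t$ for the label $y_t$ of each before the label is revealed. Its *regret* against a class $F$ is the amount by which $\sum_t|\hat y_t-y_t|$ exceeds the total absolute error of the best member of $F$.

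Long [10] studied the class $\mathrm{LIN}(\infty,1,d)$ of functions $\vec x\mapsto\vec c\cdot\vec x$ with $\|\vec x\|_\infty\le1$ and $\|\vec c\|_1\le1$. His main result is that an algorithm taking $O(d)$ time per trial, and told only the sign of $y_t-\hat y_t$, can guarantee regret at most
$$3\sqrt{m(1+\ln d)}+4\ln d+4. \tag{1}$$
He derives this from his Theorem 2, which bounds the regret of an algorithm $A_{\rm WA}$ against the class $\mathrm{WA}_d$ of weighted averages by
$$\sqrt{2m\ln d}+2\ln d. \tag{2}$$
The proof tracks a relative entropy, uses a third-order estimate of the logarithm, and treats the two signs of the error separately.

In Section 3 we prove, with the same running time and feedback, the smaller bounds
$$\sqrt{2m\ln(2d)}\ \text{ for }\mathrm{LIN}(\infty,1,d),\qquad \sqrt{2m\ln d}\ \text{ for }\mathrm{WA}_d. \tag{3}$$
The bounds (3) are known; our contribution is the proof.

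Shorter proofs than Long's are already available. Like ours, they replace the loss by a tangent line and compete with the $N$ vertices of the class, using a positive and a negative copy of each coordinate as in Kivinen and Warmuth [9]. Exponential weights then gives (3), but leaves the work to Hoeffding's lemma (see [2]). The method of relaxations [13, 6], which descends from Cover [4], instead constructs a potential and verifies an inequality for it on each trial.

The simplest complete argument we know, and the closest to ours, is the analysis of the Prod algorithm by Cesa-Bianchi, Mansour and Stoltz [3, Lemmas 1 and 2]. Prod multiplies each weight by $1+\eta z$, where $z$ is the gain of the vertex and $\eta$ is a learning rate. Its analysis normalizes the weights and bounds the growth of the logarithm of the normalizer on every trial. It also needs a calculus lemma, $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. The restriction on $a$ forces a cap on $\eta$ and a separate case for short sequences. The result is $\max\{2\sqrt{m\ln N},\,4\ln N\}$.

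We remove these steps by using two features of Long's problem: the learner sees $x_t$ before predicting, and the feedback is a sign. The learner can therefore pass its inputs through $\tanh$, which commutes with signs. The factor $1+\tanh a=e^a/\cosh a$ is positive for every real $a$, and comparing two power series bounds it from below. So there is no cap on $\eta$ and no second case. We also leave the weights unnormalized, which turns the per-trial estimate into an identity. The price is that the prediction is clipped to $[-1,1]$ and is not linear in $x_t$. Long's model and the statement of (1) allow both.

The ingredients have precedents. Identifying cumulative gain with a gambler's wealth is the basis of the betting algorithms of McMahan [11] and Orabona and Pál [12]. On inputs $\pm1$, each of our weights evolves like the wealth of McMahan's one-sided bettor, up to scale and choice of rate. Cutkosky [5] combines such bettors by adding their predictions. Bylander [1] studies unnormalized multiplicative updates under absolute loss, and clipped nonlinear predictions appear in [6]. Our weights are also proportional to a Bayesian posterior for a logistic model, as in [8]. We have not seen these ingredients combined into the proof given here.

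Long states his Theorems 2 and 6 for particular algorithms with linear hypotheses. To cover those statements exactly, Sections 4 and 5 prove them directly. Those two sections adapt known arguments [7, 14], and we claim no novelty for them. The proof of (1) and (3) does not use them.

## 2 Definitions

Write $\mathcal B_{d,p}$ for the unit ball of the $\ell_p$ norm in $\mathbf R^d$. The class $\mathrm{LIN}(p,q,d)$ consists of the functions $\vec x\mapsto\vec c\cdot\vec x$ on $\mathcal B_{d,p}$ with $\vec c\in\mathcal B_{d,q}$. The class $\mathrm{WA}_d$ is the convex hull of the $d$ coordinate functions on $[0,1]^d$.

For an algorithm $A$ and a class $F$ of functions on $X$, the worst-case regret is
$$R_{\rm stand}(A,F,m)=\sup\left(\sum_{t=1}^m|\hat y_t-y_t|-\inf_{f\in F}\sum_{t=1}^m|f(x_t)-y_t|\right),$$
where the supremum is over all sequences of $m$ pairs $(x_t,y_t)\in X\times[-1,1]$. As in [10], the algorithm knows $m$, and real arithmetic and exponentials take unit time.

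Throughout, $s_t=\mathrm{sign}(y_t-\hat y_t)\in\{-1,0,1\}$, and $\mathrm{clip}(p)$ is the point of $[-1,1]$ nearest to $p$.

## 3 Learning $\mathrm{LIN}(\infty,1,d)$

Let $F$ be the convex hull of functions $f_1,\dots,f_N:X\to[-1,1]$, where $N\ge2$, and put $\eta=\sqrt{2(\ln N)/m}$. Algorithm $A_{\tanh}$ starts with weights $w_{1,i}=1/N$. On trial $t$ it computes
$$p_t=\frac1\eta\sum_{i=1}^N w_{t,i}\tanh(\eta f_i(x_t)),$$
predicts $\hat y_t=\mathrm{clip}(p_t)$, and, on learning $s_t$, sets
$$w_{t+1,i}=w_{t,i}\bigl(1+s_t\tanh(\eta f_i(x_t))\bigr).$$
Since $|\tanh|<1$, the weights stay positive.

**Theorem 1** $R_{\rm stand}(A_{\tanh},F,m)\le\sqrt{2m\ln N}$.

Two facts about real numbers are needed. The first is the usual tangent line bound.

**Lemma 2** *Let $p,u\in\mathbf R$ and $y\in[-1,1]$. Let $\hat y$ be either $p$ or $\mathrm{clip}(p)$, and let $s=\mathrm{sign}(y-\hat y)$. Then $|\hat y-y|-|u-y|\le s(u-p)$.*

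**Proof:** Since $\hat y$ lies between $p$ and $y$, we have $|\hat y-y|=s(y-\hat y)\le s(y-p)$. Also $|u-y|\ge s(y-u)$. Subtract. □

**Lemma 3** *For every real $a$, $\ \ln(1+\tanh a)\ge a-a^2/2$.*

**Proof:** We have $1+\tanh a=e^a/\cosh a$, and $\cosh a=\sum_k\frac{a^{2k}}{(2k)!}\le\sum_k\frac{a^{2k}}{2^kk!}=e^{a^2/2}$. □

**Proof** (of Theorem 1): The total weight starts at $1$, and summing the update over $i$ shows that trial $t$ changes it by exactly $\eta s_tp_t$. Hence, for each $i$,
$$\eta\sum_{t=1}^m s_tp_t\;=\;\sum_{j=1}^Nw_{m+1,j}-1\;\ge\;\ln w_{m+1,i}\;\ge\;\eta\sum_{t=1}^m s_tf_i(x_t)-\frac{m\eta^2}2-\ln N. \tag{4}$$
The first inequality drops all weights but one and uses $w-1\ge\ln w$. The second applies Lemma 3 to each factor of $w_{m+1,i}=\frac1N\prod_t\bigl(1+\tanh(\eta s_tf_i(x_t))\bigr)$.

Since $\ln N=m\eta^2/2$, (4) says that $\sum_ts_t(f(x_t)-p_t)\le m\eta$ for $f=f_1,\dots,f_N$. By averaging, the same holds for every $f\in F$. By Lemma 2, the regret is at most $m\eta=\sqrt{2m\ln N}$. □

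The class $\mathrm{LIN}(\infty,1,d)$ is the convex hull of the $2d$ functions $\vec x\mapsto\pm x_i$, and $\mathrm{WA}_d$ is the convex hull of $d$ functions. (For $\mathrm{WA}_1$, predict with its only member.) So Theorem 1 gives (3), using $O(d)$ time per trial and no feedback but $s_t$. Since $2\ln(2d)\le9(1+\ln d)$, the proof of (1) is complete.

## 4 Learning $\mathrm{WA}_d$ with linear hypotheses

Put $\gamma=\sqrt{2(\ln d)/m}$. Long's algorithm $A_{\rm WA}$ starts from $\vec w_1=(1,\dots,1)$, predicts $\hat y_t=\vec w_t\cdot\vec x_t/\|\vec w_t\|_1$, and sets $w_{t+1,i}=w_{t,i}(1+\gamma s_t)^{x_{t,i}}$. When $\gamma\ge1$ this rule may be undefined, but the proof below shows that any predictions in $[0,1]$ will then do.

**Theorem 4** ([10, Theorem 2]) $R_{\rm stand}(A_{\rm WA},\mathrm{WA}_d,m)\le\sqrt{2m\ln d}+2\ln d$.

We compare one weight with the total, following Freund and Schapire [7].

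**Proof:** The claimed bound equals $m(\gamma+\gamma^2)$. If $d=1$, the regret is $0$. If $\gamma>2/3$, the bound exceeds $m$, while each trial contributes at most $|\hat y_t-f(\vec x_t)|\le1$ to the regret. So assume $0<\gamma\le2/3$.

By convexity, $(1+\gamma s_t)^x\le1+\gamma s_tx$ for $x\in[0,1]$. Thus trial $t$ multiplies the total weight by at most $1+\gamma s_t\hat y_t\le e^{\gamma s_t\hat y_t}$. The series for the logarithm gives
$$\ln(1+\gamma s_t)\ge\gamma s_t-\frac{\gamma^2}2-\frac{\gamma^3}{3(1-\gamma)}\ge\gamma s_t-\frac{\gamma^2}2-\gamma^3.$$
Hence, for each $i$,
$$\ln d+\gamma\sum_ts_t\hat y_t\;\ge\;\ln w_{m+1,i}\;=\;\sum_tx_{t,i}\ln(1+\gamma s_t)\;\ge\;\gamma\sum_ts_tx_{t,i}-m\Bigl(\frac{\gamma^2}2+\gamma^3\Bigr).$$
Since $\ln d=m\gamma^2/2$, this says $\sum_ts_t(x_{t,i}-\hat y_t)\le m(\gamma+\gamma^2)$. Take convex combinations over $i$ and apply Lemma 2 with $p=\hat y_t$. □

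This also gives (1) with linear hypotheses, by the kind of reduction used in [10]. Run $A_{\rm WA}$ on the $2d$ inputs $(1\pm x_{t,i})/2$ with label $(1+y_t)/2$, and convert its prediction $q$ to $2q-1$. The conversion maps $\mathrm{WA}_{2d}$ onto $\mathrm{LIN}(\infty,1,d)$ and doubles every loss. The regret is therefore at most $2\sqrt{2m\ln(2d)}+4\ln(2d)$, which is less than (1).

## 5 Learning $\mathrm{LIN}(2,2,d)$

Long's algorithm $A_{2,2,d}$ starts from $\vec w_1=\vec0$, predicts $p_t=\vec w_t\cdot\vec x_t$, and sets $\vec w_{t+1}=\vec w_t+s_t\vec x_t/\sqrt m$. The following holds whether or not its predictions are clipped.

**Theorem 5** ([10, Theorem 6]) $R_{\rm stand}(A_{2,2,d},\mathrm{LIN}(2,2,d),m)\le\sqrt m$.

The argument has the shape of (4), with $\|\vec w_t\|_2^2$ in place of the total weight. Its first step is the lower bound on the gain of gradient descent found in [14, 11].

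**Proof:** Expanding the square gives $\|\vec w_{t+1}\|_2^2\le\|\vec w_t\|_2^2+2s_tp_t/\sqrt m+1/m$. Sum over $t$. For $\vec c\in\mathcal B_{d,2}$, using $\|\vec w_{m+1}-\vec c\|_2^2\ge0$, we get
$$\frac2{\sqrt m}\sum_ts_tp_t\;\ge\;\|\vec w_{m+1}\|_2^2-1\;\ge\;2\,\vec c\cdot\vec w_{m+1}-2\;=\;\frac2{\sqrt m}\sum_ts_t\,\vec c\cdot\vec x_t-2.$$
So $\sum_ts_t(\vec c\cdot\vec x_t-p_t)\le\sqrt m$, and Lemma 2 gives the theorem. □
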